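\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\title{Local asymptotic minimax estimation by integer moments in Barndorff-Nielsen and Shephard models with unobserved variance and unknown light-tailed L\'evy measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\proof{\noindent\textbf{Proof:}~}
\def\qed{\mbox{}\hfill$\Box$\medskip}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\Cov{\operatorname{Cov}}
\def\cum{\operatorname{cum}}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\ii{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\begin{document}
\maketitle

\begin{abstract}
We estimate the six parameters of a Barndorff-Nielsen and Shephard model from equidistant returns, at a fixed frequency and over a growing horizon. The variance is not observed. The driving subordinator is unknown; we assume only that it is nonzero, has no drift, and has some exponential moment.

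We determine the exact local asymptotic minimax risk for bounded continuous bowl-shaped losses, over neighbourhoods that shrink after the sample size has tended to infinity. One estimator attains this risk at every point of the model. It is computed from integer sample moments, whose number grows sufficiently slowly, and uses neither a likelihood nor an estimate of the L\'evy measure.

The least favourable perturbation for the moment equations is only a formal power series. We show that it is a superposition of jumps of complex size, and that real jumps reproduce it at arbitrarily close points of the model.
\end{abstract}

\subsubsection*{KEYWORDS:} Method of moments, stochastic volatility models with jumps, semiparametric efficiency, local asymptotic minimax risk

\section{Introduction}

In the models of Barndorff-Nielsen and Shephard \cite{BNS}, BNS models for short, the variance of an asset is an Ornstein-Uhlenbeck process driven by a subordinator. The likelihood of the returns is hard to handle, whereas all their integer moments are explicit.

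Hubalek and Posedel \cite{HP} use six moment equations to estimate the rate of mean reversion, the first two cumulants of the variance, and the three coefficients of the price equation. Their estimator does not depend on the type of the stationary law, but it needs observations of the variance, or of a substitute as in \cite{HP2}. In their last section they name this need as the main obstacle. They also suggest that a growing number of moments might give the accuracy of maximum likelihood. We take up the two points together. If only returns are observed and the L\'evy measure is left unspecified, can any method do better than integer moments?

Many estimators based on returns are available. They use prediction-based estimating functions \cite{So}, closed-form moment equations \cite{YWZH,WYH}, characteristic functions \cite{TLB}, quasi-likelihood \cite{KR} or Markov chain Monte Carlo \cite{RPD}. We know of no efficiency theorem for any of them when the L\'evy measure is unknown. In parametric models, a sufficiently rich family of moments is efficient because it spans the score \cite{GL,CF}. With an infinite-dimensional nuisance parameter this is not enough, since only moment equations that are free of the nuisance can be used. Newey \cite{Ne} showed that efficiency then amounts to a spanning condition: the perturbations allowed by the moment equations must be those allowed by the model. For hidden Markov models with finitely many states, Moss and Rousseau \cite{MR}, following \cite{GRV}, obtain semiparametric efficiency by grouping the data into slowly refined bins. Grouping makes their model parametric, which it does not do here.

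Our main result is Theorem~\ref{minimax}. For driftless subordinators with an exponential moment, the limiting covariance of optimally combined moment equations gives the exact local asymptotic minimax risk among all estimators, and a single estimator attains it. The risk is local in the sense of Koshevnik and Levit \cite{KL}: the neighbourhood shrinks after the limit in the sample size.

The substance is the lower bound. The moment equations treat the cumulants of the subordinator as free parameters, so their least favourable perturbation is a formal power series, which need not come from any perturbation of the L\'evy measure. We prove that the series converges and continues analytically to a large domain. We then write it as an integral over complex jump sizes, and show that after an arbitrarily small change of the subordinator these can be approximated by real jump sizes. This is an approximate form of Newey's condition, and it suffices for the minimax bound.

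Section~\ref{model} describes the model. Section~\ref{est} constructs the estimator and proves asymptotic normality. Section~\ref{eff} proves optimality, and section~\ref{further} lists what remains open. Appendix~\ref{app} contains the information bound for parametric submodels.

\section{The model\label{model}}

\subsection{The continuous time model}

The logarithmic price $X$ and the stationary variance $V$ satisfy
\[
dX(t)=(\mu+\beta V(t-))dt+\sqrt{V(t-)}\,dW(t)+\rho\,dZ(t),\qquad dV(t)=-\lambda V(t-)dt+dZ(t),
\]
for $t\in\mathbb R$. Here $\lambda>0$, $W$ is a Brownian motion and $Z$ is an independent subordinator. The customary time change by $\lambda$ is absorbed in $Z$. If $Z$ has drift $b$ and L\'evy measure $F$, we put $G(dz)=b\delta_0(dz)+zF(dz)$, so that
\[
\kappa(w)=\log E[e^{wZ(1)}]=\int\frac{e^{wz}-1}{z}\,G(dz).
\]
The cumulants of $Z(1)$ are $c_j=\int z^{j-1}G(dz)$ and those of $V(0)$ are $K_j=c_j/(j\lambda)$. The full parameter is $\omega=(\vartheta,G)$, where $\vartheta=(\lambda,\mu,\beta,\rho)$. As in \cite{HP}, the quantity to be estimated is
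\[
\theta(\omega)=(\lambda,\zeta,\eta,\mu,\beta,\rho)^\top,\qquad \zeta=K_1,\quad\eta=K_2 .
\]

\begin{assumption}\label{ass}
We have $G((0,\infty))>0$, $G(\{0\})=0$, and $\int e^{rz}G(dz)<\infty$ for some $r>0$.
\end{assumption}

The model $\M$ consists of all $\omega$ satisfying Assumption~\ref{ass}. It contains the $\Gamma$-OU and IG-OU models with all values of their parameters. In the proofs we also use the larger set $\M^+$, in which $G(\{0\})>0$ is allowed.

\subsection{Discrete observations}

We take the grid width as the unit of time and observe $X_i=X(i)-X(i-1)$, $1\le i\le n$. Put $V_i=V(i)$, $Z_i=Z(i)-Z(i-1)$, $\gamma=e^{-\lambda}$ and $\epsilon=(1-\gamma)/\lambda$. Then
\[
X_i=\mu+\beta Y_i+\rho Z_i+\sqrt{Y_i}\,W_i,\qquad Y_i=\int a_i(s)\,dZ(s),\qquad a_i(s)=\int_{i-1}^ie^{-\lambda(t-s)}1_{\{t>s\}}dt,
\]
with iid standard normal $W_i$ independent of $Z$. For a finitely supported sequence $u=(u_i)$ and a power series $f$ with $f(0)=0$ define
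\[
q(x)=\beta x+\tfrac12x^2,\qquad\psi_s(u)=\rho u_{\lceil s\rceil}+\sum_ia_i(s)q(u_i),\qquad Af(u)=\int_{\mathbb R}f(\psi_s(u))\,ds .
\]
The operator $A$ acts coefficientwise on formal series. Conditioning on $Z$ gives
\begin{equation}\label{cgf}
\K_\omega(u)=\log E[e^{u\cdot X}]=\mu\sum_iu_i+A\kappa(u).
\end{equation}
Thus the joint cumulant of the returns with multi-index $\alpha$ is an explicit smooth function $k_\alpha(\vartheta,c)$, affine in $c_1,\dots,c_{|\alpha|}$. Cumulants whose indices differ by a shift are identified.

Let $\F_{(i,j]}$ be generated by the increments of $Z$ on $(i,j]$ and by $W_{i+1},\dots,W_j$, and let $\F_j=\F_{(-\infty,j]}$. A stationary L\'evy-driven Ornstein-Uhlenbeck process with a finite moment of positive order is exponentially $\beta$-mixing \cite[Theorem 4.3]{Ma}. By the Markov property, the mixing coefficient between $\F_0$ and $\sigma(X_j:j>h)$ therefore decays exponentially in $h$. Let $T$ be the shift, and put
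\[
\langle P,Q\rangle=\sum_{h\in\mathbb Z}\Cov(P,Q\circ T^h),\qquad\sigma(P)^2=\langle P,P\rangle .
\]
For functions $P$ of $m$ consecutive returns, Davydov's covariance inequality gives
\begin{equation}\label{dav}
\sigma(P)\le C_m\|P\|_4 .
\end{equation}
We write $\mathcal H$ for the Hilbert space obtained from the polynomials in the returns under $\langle\cdot,\cdot\rangle$. For fixed polynomials, $\Cov(P,Q\circ T^h)$ is a finite sum of products of cumulants, each containing a factor of order $\gamma^{|h|}$. Hence $\langle P,Q\rangle$ is an explicit continuous function of $\vartheta$ and finitely many $c_j$.

\subsection{Neighbourhoods and losses}

For $\omega\in\M$ and $r>0$ with $\int e^{rz}G(dz)<\infty$, let
\[
U_\delta=\Big\{\omega'\in\M:\ |\vartheta'-\vartheta|+\sup_\varphi\int e^{rz}\varphi(z)\,(G'-G)(dz)<\delta\Big\},
\]
where $\varphi$ runs through the $1$-Lipschitz functions bounded by $1$. As $\delta\downarrow0$, each $c_j(\omega')$ tends to $c_j(\omega)$ uniformly on $U_\delta$. A \emph{loss} is a bounded continuous function $\ell\ge0$ on $\mathbb R^6$ with symmetric convex sublevel sets. We write $\ell[\Sigma]$ for its expectation under $N(0,\Sigma)$. By Anderson's lemma this is increasing in $\Sigma$.

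\section{The estimator\label{est}}

\subsection{The cumulant equations and their solution}

For a formal series $f$ with $f(0)=0$ put $\bar f(w)=\int_0^\infty f(e^{-\lambda t}w)dt$, so that $\lambda w\bar f'(w)=f(w)$. For scalar $u,w$ put $w_t=e^{-\lambda t}w+(1-e^{-\lambda t})q(u)/\lambda$ and
\begin{equation}\label{RM}
R_f(u,w)=f(\rho u+w)-f(w)+q(u)\bar f'(w),\qquad M_f(u,w)=\int_0^1R_f(u,w_t)\,dt .
\end{equation}

\begin{lemma}\label{ident}
Let $(u,u')$ denote the sequence with entry $u$ at time $0$ and entries $u'=(u_1,\dots,u_m)$ at times $1,\dots,m$. Then
\[
Af(u,u')-Af(0,u')=M_f\big(u,w(u')\big),\qquad w(u')=\epsilon\sum_{i=1}^m\gamma^{i-1}q(u_i).
\]
\end{lemma}

\proof For $s>0$ the function $\psi_s$ does not depend on $u$. It equals $\rho u+w_{-s}$ for $-1<s\le0$, and $e^{\lambda(s+1)}w_1$ for $s\le-1$. So the difference is $\int_0^1f(\rho u+w_t)dt+\bar f(w_1)-\bar f(w)$. Finally, $\frac d{dt}\bar f(w_t)=(q(u)-\lambda w_t)\bar f'(w_t)=q(u)\bar f'(w_t)-f(w_t)$. \qed

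We will use twice that
\begin{equation}\label{square}
w(-\gamma y,y)=\tfrac12\epsilon\gamma(1+\gamma)y^2 .
\end{equation}

\begin{proposition}\label{inverse}
There are smooth functions $\vartheta(k),c_1(k),c_2(k),\dots$, each depending on finitely many entries of $k=(k_\alpha)$, that return $\vartheta,c_1,c_2,\dots$ when $k=k(\vartheta,c)$. They are defined near every array $k(\vartheta,c)$ for which $c$ is a real sequence and $\lambda,c_2,c_3,c_4>0$.
\end{proposition}

\proof Let $M_{ab}$ and $R_{ab}$ be the derivatives $\partial_u^a\partial_w^b$ at the origin of $\mu u+M_\kappa$ and $\mu u+R_\kappa$. The proof of Lemma~\ref{ident} shows that
\[
M_{21}=\int_{-\infty}^0\Big(c_2a_0(s)+c_3\big(\rho1_{\{s>-1\}}+\beta a_0(s)\big)^2\Big)e^{\lambda s}ds>0 .
\]
By the same lemma, for $h\ge2$,
\begin{align*}
\cum(X_0,X_0,X_h,X_h)-\cum(X_0,X_0,X_{h-1},X_{h+1})&=\epsilon\gamma^{h-1}M_{21},\\
\cum(X_0,X_0,X_h)&=\beta\epsilon\gamma^{h-1}M_{21}.
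\end{align*}
Ratios of these expressions for $h=2,3$ give $\gamma$ and $\beta$. Lemma~\ref{ident} and (\ref{square}) then give every $M_{ab}$. The integral in (\ref{RM}) sends $u^aw^b$ to $u^aw^b\int_0^1e^{-b\lambda t}dt$ plus monomials of higher degree in $u$ and no lower total degree. This triangular system gives every $R_{ab}$. Now
\[
R_{1b}=\mu1_{\{b=0\}}+\rho c_{b+1}+\beta K_{b+1},\qquad R_{2b}=\rho^2c_{b+2}+K_{b+1},\qquad R_{ab}=\rho^ac_{a+b}\quad(a\ge3).
\]
Substitution shows that $\rho$ is a zero of each of
\begin{align*}
\pi_1(x)&=R_{31}x-R_{40},\\
\pi_2(x)&=3\lambda R_{12}x^2-2\lambda R_{21}x+R_{11}-\beta R_{21}-\lambda R_{30},\\
\pi_3(x)&=(2\lambda x+\beta)(R_{21}x-R_{30})-R_{11}x .
\end{align*}
If $\rho\neq0$, it is the only zero of $\pi_1$ and is simple. If $\rho=0$, then $\pi_3(x)=2\lambda\eta x^2$ and $\pi_2'(0)=-2\lambda\eta$. In both cases the quartic $\pi_1^2+\pi_2^2+\pi_3^2$ has a positive leading coefficient and a unique, nondegenerate global minimum at $\rho$. Its minimizer is a smooth function of the coefficients nearby, and we take it as $\rho(k)$. Finally,
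\[
K_j=R_{2,j-1}-(j+1)\lambda\big(\rho^2R_{2j}-\rho R_{3,j-1}\big),\qquad c_j=j\lambda K_j,\qquad\mu=R_{10}-\rho c_1-\beta K_1 .
\]
\qed

\subsection{The correction by higher moments}

Proposition~\ref{inverse} provides a function $\theta(k)$ and residuals
\[
\Delta_\alpha(k)=k_\alpha-k_\alpha\big(\vartheta(k),c(k)\big),
\]
which vanish on the whole model. Let $\Delta^{d}$ be the vector of those residuals for which $\alpha$ is supported in $\{0,\dots,d\}$, $\alpha_0\geq1$ and $|\alpha|\le d$.

A smooth function $\Phi$ of finitely many cumulants is also a function of the moments $m_\alpha=E[X^\alpha]$. Its influence polynomial is $\dot\Phi=\sum_\alpha(\partial\Phi/\partial m_\alpha)X^\alpha$. Define the matrices
\[
\Omega_d=\langle\dot\Delta^d,\dot\Delta^d\rangle,\qquad L_d=\langle\dot\theta,\dot\Delta^d\rangle\,(\Omega_d+d^{-1}I)^{-1},\qquad\Sigma_d=\langle\dot\theta-L_d\dot\Delta^d,\dot\theta-L_d\dot\Delta^d\rangle,
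\]
and $\bar\Sigma_d=\Sigma_d+d^{-1}L_dL_d^\top$. They are continuous functions of $\vartheta$ and finitely many $c_j$. Let $\hat k$ be the cumulants computed from the sample moments of $X_1,\dots,X_n$. The estimator is
\begin{equation}\label{estimator}
\hat\theta_{n,d}=\theta(\hat k)-L_d\big(\vartheta(\hat k),c(\hat k)\big)\,\Delta^d(\hat k),
\end{equation}
and is set to zero where this is undefined. It is the usual regression on control variates, with a ridge term.

Let $\theta^*\in\mathcal H^6$ be the projection of $\dot\theta$ on the orthogonal complement of all $\dot\Delta_\alpha$, and put
\begin{equation}\label{Sigma}
\Sigma(\omega)=\langle\theta^*,\theta^*\rangle .
\end{equation}
For $a\in\mathbb R^6$ we have $a^\top\bar\Sigma_da=\min_l\{\sigma(a\cdot\dot\theta-l\cdot\dot\Delta^d)^2+|l|^2/d\}$. Therefore
\begin{equation}\label{mono}
\Sigma\le\Sigma_d\le\bar\Sigma_d,\qquad\bar\Sigma_d\downarrow\Sigma\quad(d\to\infty).
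\end{equation}

\subsection{Asymptotic normality}

Let $\M_N\subset\M^+$ be defined by $|\vartheta|\le N$, $\lambda\ge1/N$, $c_2\ge1/N$ and $\int e^{z/N}G(dz)\le N$. These sets increase to $\M^+$. They are compact for weak convergence of $G$, and every $c_j$ is continuous on them.

\begin{lemma}\label{clt}
For fixed $d$ and $N$, the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta_{n,d}-\theta(\omega))$ under $\omega$ and $N(0,\Sigma_d(\omega))$ tends to zero uniformly on $\M_N$.
\end{lemma}

\proof By compactness it suffices to consider sequences $\omega_n\to\omega$. For a polynomial $P$ let $P^{(m)}$ be obtained by restricting the integral that defines each $Y_i$ to $(i-m,i]$. All moments are bounded on $\M_N$, so $\|P-P^{(m)}\|_2\le Ce^{-m/(2N)}$. The shifts of $P^{(j+1)}-P^{(j)}$ are $O(j)$-dependent. Hence the standard deviation of $n^{-1/2}\sum_{i=1}^n(P-P^{(m)})\circ T^i$ is at most $C\sum_{j\ge m}\sqrt j\,e^{-j/(2N)}$. The central limit theorem for finitely dependent arrays with bounded fourth moments applies to $P^{(m)}$. Letting $m\to\infty$ gives joint asymptotic normality of the sample moments along $\omega_n$. The delta method and Slutsky's theorem finish the proof. \qed

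\begin{theorem}\label{normal}
There is a sequence $d_n\to\infty$, not depending on $\omega$, such that $\hat\theta_n=\hat\theta_{n,d_n}$ satisfies, for every $\omega\in\M$,
\[
\sqrt n\big(\hat\theta_n-\theta(\omega)\big)\stackrel{\mathcal D}{\longrightarrow}N(0,\Sigma(\omega)).
\]
Moreover, for every loss $\ell$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\omega'\in U_\delta}E_{\omega'}\ell\big(\sqrt n(\hat\theta_n-\theta(\omega'))\big)\le\ell[\Sigma(\omega)].
\]
The same holds for any smaller sequence tending to infinity.
\end{theorem}

\proof Choose $n_1<n_2<\dots$ so that the distance in Lemma~\ref{clt} is at most $1/d$ on $\M_d$ for $n\ge n_d$. Take any $d_n\to\infty$ with $n_{d_n}\le n$ for large $n$. The first claim follows from (\ref{mono}). For small $\delta$ the set $U_\delta$ lies in some $\M_N$, and $\Sigma_{d_n}\le\bar\Sigma_d$ as soon as $d_n\ge d$. So the upper limit in $n$ is at most $\sup_{U_\delta}\ell[\bar\Sigma_d(\omega')]$. Let $\delta\downarrow0$ and then $d\to\infty$. \qed

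\section{Asymptotic efficiency\label{eff}}

Throughout this section $\omega\in\M$ is fixed.

\subsection{Formal directions}

A \emph{direction} is a shift-invariant formal series $g(u)=\sum_{\alpha\ne0}g_\alpha u^\alpha/\alpha!$, regarded as a first order change of the cumulants. The corresponding change of the moments is the linear functional $D_g$ on polynomials defined by
\[
\sum_\alpha D_g(X^\alpha)\frac{u^\alpha}{\alpha!}=g(u)e^{\K_\omega(u)} .
\]
Every shift-invariant linear functional that vanishes on constants has this form. By the chain rule, $D_g\dot\Phi$ is the derivative of $\Phi$ along $g$. Put
\[
\|g\|_\omega=\sup\{|D_gP|:\ P\text{ a polynomial},\ \sigma(P)\le1\}.
\]
The directions of finite norm form a Hilbert space $H_\omega$, the dual of $\mathcal H$, which we complexify when needed. The coordinates $g_\alpha=D_g\dot k_\alpha$ are continuous on $H_\omega$ and separate points. The same definitions apply on $\M^+$. For $t\in\mathbb R^4$ we write $\partial_t$ for the derivative in $\vartheta$ along $t$, with $G$ fixed.

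\begin{lemma}\label{formal}
Let $\Sigma(\omega)$ have rank $k$. There are orthonormal directions
\[
g^l=\partial_{t^l}\K_\omega+Af^l\in H_\omega,\qquad l=1,\dots,k,
\]
with $t^l\in\mathbb R^4$ and real formal series $f^l$, such that the matrix $B$ with columns $D_{g^l}\dot\theta$ satisfies $BB^\top=\Sigma(\omega)$.
\end{lemma}

\proof Take an orthonormal basis $e_1,\dots,e_k$ of the span of the components of $\theta^*$, and define $g^l$ by $D_{g^l}=\langle e_l,\cdot\rangle$. Then $D_{g^l}\dot\theta=\langle e_l,\theta^*\rangle$, which gives $BB^\top=\Sigma$. Put $t^l=D_{g^l}\dot\vartheta$ and $f^l(w)=\sum_{j\ge1}(D_{g^l}\dot c_j)w^j/j!$. By (\ref{cgf}), the equations $D_{g^l}\dot\Delta_\alpha=0$ say precisely that $g^l$ has the stated form. \qed

\subsection{Analytic continuation}

\begin{proposition}\label{cont}
There are $c>0$ and $p>2\beta^2/\lambda$, depending only on $\omega$, with the following property. Write $\D_a=\{w:\Re w+(\Im w)^2/p<a\}$. If $f$ is a formal series and $\partial_t\K_\omega+Af\in H_\omega$, then $f$ converges near zero. Moreover:
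\begin{itemize}
\item[(a)] if $\rho\ne0$, it extends holomorphically to $\Re w<2c$, and $|f(x+\ii y)|\le C_\delta e^{\delta(|x|+y^2)}$ for every $\delta>0$;
\item[(b)] if $\rho=0$, it extends holomorphically to $\D_{2c}$, and $|f(w)|\le C_\delta e^{\delta|w|}$ for every $\delta>0$.
\end{itemize}
\end{proposition}

\proof \emph{Step 1: continuation of $Af$.} Let $\int e^{rz}G(dz)<\infty$. Since $\sum_ia_i(s)=1/\lambda$, there is a strip $S=\{|\Re u|<r_1\}$ such that $\Re\psi_s(u)\le r/2$ whenever all $u_i\in4S$. Fix $m$ and put $g=\partial_t\K_\omega+Af$. By (\ref{dav}) and the Hahn-Banach theorem, $D_gP=E[\phi P]$ for polynomials in $X_0,\dots,X_m$, with some $\phi\in L^{4/3}$. Therefore
\[
Af(u)=E[\phi e^{u\cdot X}]\,e^{-\K_\omega(u)}-\partial_t\K_\omega(u)
\]
converges near zero and extends holomorphically to $S^{m+1}$. There the expectation is bounded and the last term is $O(1+|u|^2)$. For $\Re w\le r$ we have
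\[
|\kappa(w)|\le\int\min(|w|,2/z)\,e^{rz}G(dz).
\]
This is at most $C|w|$, and is $o(|w|)$ at infinity because $G(\{0\})=0$. As $|\psi_s(u)|\le C(1+|u|^2)e^{\lambda s}1_{\{s\le m\}}$, dominated convergence gives $\K_\omega(u)=o(|u|^2)$. Hence
\[
\Phi(u,u')=Af(u,u')-Af(0,u')
\]
is holomorphic on $S\times S^m$ and bounded by $C_\delta\exp(\delta(|u|^2+|u'|^2))$ for every $\delta>0$. By Lemma~\ref{ident} and (\ref{square}), $M_f$ converges near the origin, and there $\Phi(u,u')=M_f(u,w(u'))$.

\emph{Step 2: continuation of $M_f$.} Choose $x_0$ with $0<|x_0|<r_1$ and $\beta x_0\ge0$. Put $\epsilon_m=(1-\gamma^m)/\lambda$ and
\[
p=2\epsilon_m(\beta+x_0)^2,\qquad4c=\epsilon_mq(x_0)>0,
\]
with $m\ge2$ so large that $p>2\beta^2/\lambda$. Choose real $e_j$ with $\sum_j\epsilon\gamma^{j-1}e_j=0$ and $\sum_j\epsilon\gamma^{j-1}e_j^2=1$. For real $x,v,y$ and $u_j=x+\ii(v+ye_j)$,
\begin{equation}\label{section}
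w(u')=\epsilon_mq(x)-\tfrac12\epsilon_mv^2-\tfrac12y^2+\ii\epsilon_m(\beta+x)v .
\end{equation}
With $x=x_0$ and $y>0$ this can be solved for every $w\in\D_{4c}$. We obtain a continuous map $w\mapsto u'(w)\in S^m$ with $|u'(w)|^2\le C(1+|w|)$.

The identities $\partial_{u_i}\Phi\,\partial_{u_j}w=\partial_{u_j}\Phi\,\partial_{u_i}w$, $i,j\geq1$, hold near the origin and hence everywhere. So $\Phi$ is locally a holomorphic function of $(u,w(u'))$ wherever $dw\ne0$. This is the case when $y>0$, since then some $u_j$ is not real. Thus $\Phi(u,u'(w))$ is holomorphic on $S\times\D_{4c}$.

To see that it continues $M_f$, fix a small $w<0$. In (\ref{section}) keep $v=0$, move $x$ from $x_0$ to $0$, and take $y=(2\epsilon_mq(x)-2w)^{1/2}>0$. Along this path $w(u')$ is constant, so $\Phi$ is constant, and the path ends near the origin. The identity theorem now applies. Consequently $M_f$ is holomorphic on $S\times\D_{4c}$ and bounded by
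\begin{equation}\label{growth}
C_\delta\exp\big(\delta(|u|^2+|w|)\big)\quad\text{for every }\delta>0 .
\end{equation}

\emph{Step 3: continuation of $f$.} Since $dw_t/dt=-e^{-\lambda t}(\lambda w-q(u))$, (\ref{RM}) gives the formal identity
\[
N(u,w):=(\lambda w-q(u))\,\partial_wM_f(u,w)=R_f(u,w)-R_f(u,w_1).
\]
Differentiating in $w$ and telescoping, we obtain coefficientwise
\begin{equation}\label{tele}
\partial_wR_f(u,w)=\sum_{j\ge0}\gamma^j(\partial_wN)(u,w_j).
\end{equation}
Because $p>2\beta^2/\lambda$, there is a thinner strip $S'$ on which $q(u)/\lambda\in\D_{2c}$. By convexity, $u\in S'$ and $w\in\D_{2c}$ imply $w_j\in\D_{2c}$, and $|w_j|\le|w|+|q(u)|/\lambda$. A disc of radius $1/(C+C|w|)$ about $w\in\D_{2c}$ lies in $\D_{4c}$. By Cauchy's estimates, (\ref{tele}) defines a holomorphic function on $S'\times\D_{2c}$. After shrinking $S'$, its derivatives in $u$ satisfy (\ref{growth}).

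If $\rho=0$, then $\partial_u^2\partial_wR_f=\bar f''(w)$, and (b) follows from $f=\lambda w\bar f'$. If $\rho\ne0$, then $\partial_u^3\partial_wR_f=\rho^3f^{(4)}(\rho u+w)$ near the origin. The left side is annihilated by $\partial_u-\rho\partial_w$ on the convex set $S'\times\D_{2c}$, so it is a holomorphic function of $\rho u+w$ there. Take $u=\ii y/\rho$ and $w=x<2c$, and integrate four times to obtain (a). \qed

\subsection{Jumps of complex size}

Put $r_0=\min\{c/2,\,(p-2\beta^2/\lambda)/4\}$. For $b,b'\in(0,1]$ consider
\begin{equation}\label{prime}
\omega'=(\vartheta,G')\in\M^+,\qquad G'=G+b\delta_0+b'ze^{-r_0z}dz .
\end{equation}
Under $\omega'$ the returns are those under $\omega$ plus an independent stationary noise. Integrating out the noise turns a polynomial $P$ into a polynomial $\bar P$. The value $D_gP$ at $\omega'$ equals $D_g\bar P$ at $\omega$, and by Jensen's inequality $\sigma(\bar P)$ at $\omega$ is at most $\sigma(P)$ at $\omega'$. Hence
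\begin{equation}\label{contract}
\|g\|_{\omega'}\le\|g\|_\omega .
\end{equation}

We split the noise into independent clusters. Let $b_i$, $i\ge1$, be proportional to $\gamma^{i/2}$ with $\sum b_i=b/\lambda$. Let $\xi=(\xi_i)_{i\geq1}$ have independent $N(\beta b_i,b_i)$ entries. Take an independent Poisson process of points $\mathbf p=(s,z)$ in $(0,1]\times(0,\infty)$, with the finite intensity $\nu=b'e^{-r_0z}ds\,dz$. Attach to each point an independent Gaussian sequence $\chi_{\mathbf p}$ with cumulant function $z\psi_s(u)$. The cluster is $\Xi=\xi+\sum_{\mathbf p}\chi_{\mathbf p}$. Writing $Aw$ for $A$ applied to the identity function, we have
\begin{equation}\label{Aw}
Aw=\rho\sum_iu_i+\lambda^{-1}\sum_iq(u_i).
\end{equation}
So the noise is the constant $b\rho$ plus a sum of iid copies of $\Xi$, the $j$-th shifted by $j\in\mathbb Z$.

\begin{lemma}\label{cluster}
Let $k\in\{0,1,2\}$. For $\mathbf p=(\mathbf p_1,\dots,\mathbf p_k)$ let $\Lambda_{\mathbf p}$ be a complex function of $\xi,\chi_{\mathbf p_1},\dots,\chi_{\mathbf p_k}$, jointly measurable with $\mathbf p$, and suppose that $Q=\int E|\Lambda_{\mathbf p}|^2\,d\nu^{\otimes k}<\infty$. Put
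\[
h(u)=\int\frac{E[\Lambda_{\mathbf p}\exp(u\cdot(\xi+\chi_{\mathbf p_1}+\dots+\chi_{\mathbf p_k}))]}{E[\exp(u\cdot\xi)]}\,\nu^{\otimes k}(d\mathbf p).
\]
If the sum $g$ of all shifts of $h-h(0)$ converges absolutely in each coefficient, then $\|g\|_{\omega'}^2\le CQ$, where $C$ depends only on $r_0$.
\end{lemma}

\proof Let $L$ be the sum of $\Lambda_{\mathbf p}$ over ordered $k$-tuples of distinct points of the cluster, and let $N$ be the number of points. The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives $E[Le^{u\cdot\Xi}]=h(u)E[e^{u\cdot\Xi}]$. With the Cauchy-Schwarz inequality it also gives $E|L|^2\le E[(N+k)^k]\,Q$. Let $L_j$ be the centred copy of $L$ from cluster $j$. Then $D_gP=\sum_jE[PL_j]$, and so
\[
|D_gP|=\lim_{n\to\infty}\frac1n\Big|\Cov\Big(\sum_{i=1}^nP\circ T^i,\sum_{j=1}^nL_j\Big)\Big|\le\sigma(P)\|L\|_2 ,
\]
since the $L_j$ are independent. \qed

For $s\in(0,1]$ and $i\geq1$ we have $a_i(s)\le C\gamma^i$, and $a_i(s)\ge\gamma^i/C$ if $s\le1/2$. Fix $\tau>0$ with $4\tau a_i(s)\le b_i$ for all such $i$ and $s$. For complex $z$ define the direction
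\[
E_z=A(e^{zw}-1).
\]
For $z>0$ it describes the addition of jumps of size $z$.

\begin{lemma}\label{complex}
There is a constant $C$, depending on $\omega'$, such that:
\begin{itemize}
\item[(a)] $\|E_{x+\ii y}\|_{\omega'}\le C\exp(r_0x+Cy^2)$ for $x>-\tau$;
\item[(b)] if $\rho=0$, then $\displaystyle\|E_{z-\tau}\|_{\omega'}\le C\exp\Big(\frac{r_0|z|^2}{\Re z}+\frac{\beta^2(\Im z)^2}{2\lambda\Re z}\Big)$ for $\Re z>0$.
\end{itemize}
\end{lemma}

\proof Let $n_{m,\varsigma}$ be the normal density with complex mean $m$ and complex variance $\varsigma$, where $\Re\varsigma>0$. Put $v^*=|\varsigma|^2/\Re\varsigma$ and $m^*=\Re m+\Im m\Im\varsigma/\Re\varsigma$. Completing the square gives
\[
|n_{m,\varsigma}|=(|\varsigma|/\Re\varsigma)^{1/2}\exp\big((\Im m)^2/(2\Re\varsigma)\big)\,n_{m^*,v^*}.
\]
Hence, for real $m_0$ and $v\ge v^*$,
\begin{equation}\label{gauss}
\int\frac{|n_{m,\varsigma}|^2}{n_{m_0,v}}\le\Big(\frac v{\Re\varsigma}\Big)^{1/2}\exp\Big(\frac{(\Im m)^2}{\Re\varsigma}+\frac{(m^*-m_0)^2}v\Big).
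\end{equation}
If $m=\beta\varsigma$ and $m_0=\beta v$, the exponent is at most $\beta^2(v-\Re\varsigma)$.

Given $s\in(0,1]$, a complex $z^\circ$ and a point $(s',z')$, put
\[
\varsigma_i=b_i+z^\circ a_i(s),\quad m_i=\beta\varsigma_i+\rho z^\circ1_{\{i=1\}},\quad v_i=b_i+z'a_i(s'),\quad m_{0i}=\beta v_i+\rho z'1_{\{i=1\}} .
\]
Let $\Lambda$ be the product over $i\ge1$ of the ratios $n_{m_i,\varsigma_i}/n_{m_{0i},v_i}$, evaluated at the entries of $\xi+\chi_{(s',z')}$. The factors are independent with mean one. If the product of their second absolute moments is finite, then $\Lambda$ converges in $L^2$ and
\[
E\big[\Lambda e^{u\cdot(\xi+\chi_{(s',z')})}\big]=e^{z^\circ\psi_s(u)}E[e^{u\cdot\xi}].
\]

(a) We use two points: one supplies the real part of the jump, the other carries $\Lambda$. Let the first be $(s,z_1)$ with $x^+\le z_1\le x^++\tau$, and put $z^\circ=x-z_1+\ii y$. Then $b_i/2\le\Re\varsigma_i\le b_i$ and $v_i^*\le b_i+2y^2a_i(s)^2/b_i$. Let the second be $(s',z')$ with $s'\le1/2$ and $0\le z'-C_0(1+y^2)\le1$. For a large constant $C_0\geq1$ we have $v_i\ge v_i^*$ for all $i$.

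For $i\ge2$ the logarithm of (\ref{gauss}) is at most $Cz'\gamma^{i/2}$. For $i=1$ it is at most $Cz'$, because $(\Im m_1)^2\le Cy^2$, $|m_1^*-m_{01}|\le Cz'$ and $v_1\ge z'/C$. Thus $E|\Lambda|^2\le e^{C(1+y^2)}$. Multiply $\Lambda$ by the $\nu^{\otimes2}$-density of the uniform law on the admitted pairs of points, which is at most $Ce^{r_0x^++Cy^2}$. Lemma~\ref{cluster} applies with $h(u)=\int_0^1e^{(x+\ii y)\psi_s(u)}ds$ and $g=E_{x+\ii y}$.

(b) Put $z^\circ=z-\tau$ and $z^*=|z|^2/\Re z$. Use one point $(s',z')$ with $s'=s$ and $z^*\le z'\le z^*+1$. Since $\Re\varsigma_i\ge b_i/2+a_i(s)\Re z$, we have $v_i^*\le b_i+z^*a_i(s)\le v_i$. Moreover
\[
\sum_i(v_i-\Re\varsigma_i)\le\frac{z^*-\Re z+1+\tau}\lambda,\qquad\sum_i\log\frac{v_i}{\Re\varsigma_i}\le\sum_i\log\big(1+C(1+z^*)\gamma^{i/2}\big)\le C\sqrt{1+z^*}.
\]
The $\nu$-density of the uniform law on the admitted points is at most $Ce^{r_0z^*}$. Apply Lemma~\ref{cluster}, and use $z^*-\Re z=(\Im z)^2/\Re z$ and $C\sqrt{1+z^*}\le r_0z^*+C'$. \qed

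For real $\varphi\in C_c(0,\infty)$ put $f_\varphi(w)=\int(e^{zw}-1)\varphi(z)dz$. The direction $Af_\varphi$ is a true perturbation of the L\'evy density at $\omega'$.

\begin{proposition}\label{approx}
If $f$ is a real formal series satisfying the conclusion of Proposition~\ref{cont}, then $Af$ belongs to the closure of $\{Af_\varphi\}$ in $H_{\omega'}$.
\end{proposition}

\proof The coordinates of $E_z$ are polynomials in $z$, and its norm is locally bounded on $\Re z>-\tau$. So $z\mapsto E_z\in H_{\omega'}$ is holomorphic there. A continuous functional that annihilates every $Af_\varphi=\int E_z\varphi(z)dz$ vanishes on $E_z$ for $z>0$, and hence for all $\Re z>-\tau$. It therefore suffices to find a complex measure $\Pi$ on this half-plane such that
\begin{equation}\label{super}
f(w)=\int e^{zw}\,\Pi(dz)\ \text{ near }0,\qquad\int\big(e^{a|z|}+\|E_z\|_{\omega'}\big)|\Pi|(dz)<\infty\ \text{ for some }a>0 .
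\end{equation}
Indeed, comparing coordinates then gives $Af=\int E_z\,\Pi(dz)$, and we take real parts of the approximants.

\emph{The case $\rho\ne0$.} Fix $\delta>0$ with $1/(4\delta)>C$, where $C$ is the constant of Lemma~\ref{complex}. For $a\in\{c/2,c\}$ and $w$ off the line of integration put
\[
I_a(w)=\frac1{2\pi\ii}\int_{a-\ii\infty}^{a+\ii\infty}\frac{f(v)e^{\delta v^2}}{v-w}\,dv .
\]
The numerator has Gaussian decay in vertical strips. For $\Re w<c$ write $f=f_1+f_2$ with $f_2=e^{-\delta w^2}I_c$. We have
\[
I_c(w)=\int_0^\infty e^{xw}m(x)dx,\quad|m(x)|\le C'e^{-cx},\qquad e^{-\delta w^2}=\int e^{\ii yw}\frac{e^{-y^2/(4\delta)}}{\sqrt{4\pi\delta}}\,dy .
\]
Since $r_0<c$, Lemma~\ref{complex}(a) shows that $f_2$ has the form (\ref{super}).

By Cauchy's formula, $f_1=-e^{-\delta w^2}I_{c/2}$ on $c/2<\Re w<c$. So $f_1$ extends to an entire function. Use this expression for $\Re w\ge3c/4$, and $f-f_2$ for $\Re w\le3c/4$. They show that $F_1(w)=e^{\tau w/2}f_1(w)$ satisfies
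\[
|F_1(x+\ii y)|\le C'e^{-\tau|x|/4+\delta y^2}
\]
in the whole plane. Shifting the line of integration bounds its Fourier transform by $|\hat F_1(y)|\le C'e^{-y^2/(4\delta)}$. Thus $f_1(w)=\int e^{(-\tau/2+\ii y)w}\hat F_1(y)dy$ also has the form (\ref{super}).

\emph{The case $\rho=0$.} Parametrize the boundary of $\D_c$ by $v=c-y^2/p+\ii y$, and put $\mathbf n=1-2\ii y/p$. Then $\Re(\mathbf nv)=c+y^2/p$. For small $w$, Cauchy's formula for $e^{\tau w}f(w)$ gives
\[
f(w)=\frac1{2\pi\ii}\int_{\partial\D_c}\int_0^\infty e^{(t\mathbf n-\tau)w}\;\mathbf n\,e^{-t\mathbf nv}e^{\tau v}f(v)\,dt\,dv .
\]
By Lemma~\ref{complex}(b) and the choice of $r_0$,
\[
|e^{-t\mathbf nv}|\,\|E_{t\mathbf n-\tau}\|_{\omega'}\le C\exp\Big(-t\Big[c-r_0+\frac{y^2}{p^2}\Big(p-4r_0-\frac{2\beta^2}\lambda\Big)\Big]\Big)\le Ce^{-ct/2}.
\]
The factor $e^{\tau v}f(v)$ has Gaussian decay in $y$, and (\ref{super}) follows. \qed

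\subsection{The minimax theorem}

\begin{theorem}\label{minimax}
Let $\omega\in\M$, and let the exponent $r>0$ in the definition of $U_\delta$ be sufficiently small, depending on $\omega$. Then for every loss $\ell$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{\omega'\in U_\delta}E_{\omega'}\ell\big(\sqrt n(\tilde\theta_n-\theta(\omega'))\big)=\ell[\Sigma(\omega)],
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$ and $\Sigma$ is given by (\ref{Sigma}). The moment estimator of Theorem~\ref{normal} attains this value at every $\omega\in\M$.
\end{theorem}

\proof By Theorem~\ref{normal} only the lower bound is needed, and we may assume $\Sigma\neq0$. Let $r<r_0$ and fix $\delta>0$. Let $g=\partial_t\K_\omega+Af$ be one of the directions of Lemma~\ref{formal}, and let $\omega'$ be as in (\ref{prime}). With $\kappa_0(w)=\int_0^\infty(e^{zw}-1)e^{-r_0z}dz$ we have $\K_{\omega'}=\K_\omega+bAw+b'A\kappa_0$. Put $\tilde f(w)=f(w)+b(t_\lambda/\lambda)w$. By (\ref{Aw}),
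\[
\partial_t\K_{\omega'}+A\tilde f=g+b\Big(t_\rho+\frac{t_\beta+\rho t_\lambda}\lambda\Big)\sum_iu_i+b'\partial_tA\kappa_0 .
\]

We bound the last two terms in $H_{\omega'}$. Lemma~\ref{cluster} with $k=0$ and $\Lambda=(\xi_1-\beta b_1)/b_1$ gives $\|\sum u_i\|_{\omega'}\le Cb^{-1/2}$. For the last term take $k=1$. Let $\Lambda_{\mathbf p}$ be the Gaussian score of $\xi+\chi_{\mathbf p}$ along $t$, with the law of $\xi$ held fixed. The means and variances have derivatives $O(zi\gamma^i)$, and the variances are at least $b_i$. So $E|\Lambda_{\mathbf p}|^2\le C_bz^2$. The two terms together have norm at most $C\sqrt b+C_b\sqrt{b'}$.

Choose first $b$ and then $b'$ small. By Propositions~\ref{cont} and~\ref{approx}, each $A\tilde f^l$ can be approximated in $H_{\omega'}$ by some $Af_{\varphi_l}$. This also approximates the first two derivatives of $\tilde f^l$ at zero, because $f^{(j)}(0)=D_{Af}\dot c_j$ by Proposition~\ref{inverse}. For $h$ near $0\in\mathbb R^k$ consider
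\begin{equation}\label{sub}
\omega_h=\Big(\vartheta+\sum_lh_lt^l,\ G'+z\sum_lh_l\varphi_l(z)dz\Big).
\end{equation}
Let $a>0$. By (\ref{contract}) and the orthonormality of the $g^l$, our choices can be made so that:
\begin{itemize}
\item the Gram matrix in $H_{\omega'}$ of the directions $\partial_{t^l}\K_{\omega'}+Af_{\varphi_l}$ is at most $(1+a)I$;
\item the Jacobian $B'$ of $h\mapsto\theta(\omega_h)$ at $0$ is within $a$ of $B$;
\item for small $h$, the distance from $\omega_h$ to $\omega$, as in the definition of $U_\delta$, is less than $\delta$.
\end{itemize}
By Proposition~\ref{param} in the appendix, the asymptotic minimax risk over these $\omega_h$ is at least $\ell[B'B'^\top/(1+a)]$.

It remains to remove the drift. Replace $b\delta_0$ in $\omega_h$ by $b\delta_x$. For small $x>0$ this gives a point of $U_\delta$. As $x\downarrow0$, the conditional means and variances of the returns converge in probability to those under $\omega_h$, and the limiting variances are positive. So for fixed $n$ the laws of $X_1,\dots,X_n$ converge in total variation. The values of $\theta$ converge too, and hence so does the risk of any estimator. Its supremum over $U_\delta$ is therefore at least its risk at $\omega_h$. Let $a\downarrow0$. \qed

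\begin{remark}
Suppose that $\sqrt n(\tilde\theta_n-\theta(\omega'))$ converges to $N(0,\Gamma(\omega'))$ uniformly on one of these neighbourhoods, with $\Gamma$ continuous at $\omega$. The losses $\min\{(a\cdot x)^2,1\}$ then give $\Gamma(\omega)\ge\Sigma(\omega)$. In this sense, trigonometric moments and likelihood methods cannot improve on integer moments when the L\'evy measure is unknown.
\end{remark}

\section{Further developments\label{further}}

\subsection{The information at a single point}

The least favourable submodels (\ref{sub}) pass arbitrarily close to $\omega$, but not through it. We have not shown that $\Sigma(\omega)$ equals the bound computed from the tangent space at $\omega$ alone. By Theorem~\ref{minimax}, a smaller bound of that kind could not be attained locally uniformly. Invertibility of $\Sigma(\omega)$ was neither used nor asserted.

\subsection{The number of moments}

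Every $\bar\Sigma_d$ is computable from (\ref{cgf}), and these matrices decrease to the optimal covariance. We have no rate for this convergence. The sequence $d_n$ comes from a diagonal argument, and a practical rule for choosing it remains to be found.

\subsection{Heavier tails and observed variance}

Our proof of Proposition~\ref{cont} needs an exponential moment, whereas \cite{HP} assume only that all moments are finite. We do not know whether Theorem~\ref{minimax} has an analogue under their assumption. The experiment in which $V$ is observed is not covered either, because Lemma~\ref{complex} uses Gaussian noise in every observed coordinate.

\appendix
\section{The information bound for parametric submodels\label{app}}

We show that the norm $\|\cdot\|_{\omega'}$, although defined by polynomials, bounds all the information in the returns. Passing from complete to incomplete data by a conditional central limit theorem follows Le Cam and Yang \cite{LY}. For local asymptotic normality in other hidden models see \cite{BR}, and \cite{ZX}, which also uses blocks.

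We use the following result of van Handel \cite{vH}, in the form of \cite[Theorem 2.10, Lemmas 2.16 and 2.18]{TvH}. Consider a stationary hidden Markov model on Polish spaces, with a $\beta$-mixing hidden chain and a strictly positive observation density. If the law of the hidden chain under another initial distribution converges to equilibrium in total variation, then the corresponding filter and the stationary filter merge in total variation, almost surely.

\begin{proposition}\label{param}
In the submodel (\ref{sub}), let $\Gamma$ be a positive definite matrix dominating the Gram matrix in $H_{\omega'}$ of the directions $\partial_{t^l}\K_{\omega'}+Af_{\varphi_l}$. For every neighbourhood $O$ of zero and every loss $\ell$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{h\in O}E_{\omega_h}\ell\big(\sqrt n(\tilde\theta_n-\theta(\omega_h))\big)\ge\ell[B'\Gamma^{-1}B'^\top].
\]
\end{proposition}

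\proof \emph{Step 1: complete data.} Consider $\omega_{h/\sqrt n}$, but perturb the jump intensity only after time $-\sqrt n$. This modification changes $Y_i$, $1\le i\le n$, by $\gamma^iO_P(e^{-\lambda\sqrt n})$. Since the $Y_i$ are bounded below, it changes the law of the returns by $o(1)$ in total variation.

Now let all jumps up to time $n$ be observed as well. The likelihood ratio is the product of a Poisson factor and $n$ Gaussian factors. The density $\tilde\varphi$ of $(\varphi_l(z)dz)_l$ with respect to the L\'evy measure of $\omega'$ is bounded and has compact support in $(0,\infty)$. The first three $\vartheta$-derivatives of the Gaussian log-densities are locally dominated by stationary variables with all moments. A Taylor expansion and the ergodic theorem give the log-likelihood ratio
\begin{equation}\label{lan}
n^{-1/2}h\cdot S_n-\tfrac12h^\top Jh+o_P(1),\qquad S_n=\sum_{i=1}^ns_i,\quad J=E[s_1s_1^\top].
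\end{equation}
Here $s_i$ is the Gaussian score of $X_i$ plus the compensated sum of $\tilde\varphi$ over the jumps in $(i-1,i]$. The $s_i$ are stationary ergodic martingale differences with all moments. For a polynomial $P$ in $X_1,\dots,X_m$ and $g=\sum_lh_l(\partial_{t^l}\K_{\omega'}+Af_{\varphi_l})$ we have
\begin{equation}\label{score}
D_gP=\sum_{i\le m}E[P\;h\cdot s_i].
\end{equation}
This follows by differentiating the Gaussian integral and applying the Mecke formula to the jumps. By Davydov's inequality, the terms with $i\le0$ sum to at most $C\|P\|_2$, uniformly in $m$. The returns have an exponential moment, so polynomials are dense in $L^4$. With (\ref{dav}) it follows that the right side of (\ref{score}) is at most $\|g\|_{\omega'}\sigma(P)$ for every $P\in L^4$ that depends on $X_1,\dots,X_m$.

\emph{Step 2: blocks.} For large $m$ put $l=\lfloor\sqrt m\rfloor$ and
\[
B_0=\sum_{i=2l+1}^{m-l}E[s_i|\F_{(i-l,i]}],\qquad B_j=B_0\circ T^{jm}.
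\]
Then $B_0$ is $\F_{(l,m-l]}$-measurable. By orthogonality and Burkholder's inequality, $\|S_m-B_0\|_2=o(\sqrt m)$ and $\|B_0\|_4\le C\sqrt m$.

Let $V$ be computed from the jumps with the fixed value of $\lambda$ in $\omega'$, so that it is a statistic of the complete data. Let $\mathcal G$ be generated by $X_1,\dots,X_n$ and the $V_{jm}$ with $0\le jm\le n$. Under $\omega'$ the complete blocks are independent given $\mathcal G$, and $Q_j=E[B_j|\mathcal G]$ is a function of $V_{jm}$, $V_{(j+1)m}$ and the returns in between. The $Q_j$ are martingale differences, since $B_j$ is centred and independent of $\F_{jm}$.

For fixed $m$, the sum $n^{-1/2}\sum Q_j$ is asymptotically $N(0,J_m)$, where $J_m=E[Q_0Q_0^\top]/m$. By Lyapunov's theorem and the ergodic theorem, the law of $n^{-1/2}\sum(B_j-Q_j)$ given $\mathcal G$ converges in probability to $N(0,E[B_0B_0^\top]/m-J_m)$. Let $m=m_n\to\infty$ sufficiently slowly, along a subsequence on which $J_m\to J^*$. Then $N_n=n^{-1/2}\sum Q_j$ is asymptotically $N(0,J^*)$, and given $\mathcal G$ the law of $n^{-1/2}S_n-N_n$ tends to $N(0,J-J^*)$.

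The complete likelihood ratios are uniformly integrable by (\ref{lan}) and Le Cam's first lemma. Their conditional expectations given $\mathcal G$ are therefore
\[
\exp\big(h\cdot N_n-\tfrac12h^\top J^*h\big)+o_P(1).
\]
So the experiment $\mathcal G$, which contains the returns, is locally asymptotically normal with information $J^*$.

\emph{Step 3: the revealed variances are negligible.} Fix $h$ and replace $s_i$ by the scalar $h\cdot s_i$. Put $P_0=E[B_0|X_1,\dots,X_m]$ and $P_j=P_0\circ T^{jm}$. Apply the quoted filter theorem to the hidden chain $(Y_i,Z_i,V_i)$ started from $V_0=v$, and integrate over $v$. It gives
\[
\delta_l=E\big\|\mathcal L(V_l|V_0,X_1,\dots,X_l)-\mathcal L(V_l|X_1,\dots,X_l)\big\|_{TV}\longrightarrow0 .
\]
This quantity measures the distance from conditional independence of $V_0$ and $V_l$, and is symmetric in the two.

Resample $V_0$ from its law given the first $l$ returns of the block, and $V_m$ from its law given the last $l$. By the Markov property at times $l$ and $m-l$, this changes the law of $(V_0,V_m,X_1,\dots,X_m,B_0)$ by at most $2\delta_l$. Afterwards $(V_0,V_m)$ is independent of $B_0$ given the returns. Hence the expectation of $\operatorname{sgn}(Q_0-P_0)(B_0-P_0)$ is zero under the new law, whereas it is $E|Q_0-P_0|$ under the old one. The Cauchy-Schwarz inequality gives $E|Q_0-P_0|\le C\sqrt{m\delta_l}$. Interpolation with the $L^4$ bound yields
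\[
\|Q_0-P_0\|_2=o(\sqrt m).
\]

\emph{Step 4: the information.} Put $\iota=h^\top J^*h$. Along the subsequence, $E[P_0^2]=m\iota+o(m)$ and $E[P_0P_1]=E[P_0(P_1-Q_1)]=o(m)$. Also $\sum_{j\ge2}|E[P_0P_j]|\to0$ by exponential mixing. Splitting a sum of shifts of $P_0$ into residue classes modulo $m$, we find
\[
\sigma(P_0)^2\le m\sum_{j\in\mathbb Z}E[P_0P_j]=m^2(\iota+o(1)).
\]
For $P=P_0$ the right side of (\ref{score}) equals $E[P_0B_0]+o(m)=m\iota+o(m)$. By Step~1, $\iota\le\|g\|_{\omega'}\sqrt\iota$. Thus $J^*\le\Gamma$.

Adjoin an independent Gaussian observation that raises the information to $\Gamma$. The H\'ajek-Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}, which involves only finite sets of local parameters, gives the stated bound. \qed

\end{document}
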